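# A Sharp Worst-Case Threshold for Input-to-State Stability of a Bilevel Proximal Gradient Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers bilevel problems whose outer objective is the optimal value of the inner problem, as in control-aware design. The scheme studied alternates $\kappa$ warm-started proximal gradient steps in the inner variable with one step of size $\nu$ in the parameter. The cost is smooth, and the penalties are convex with compact domains. Let $L\le L_p$ bound the curvature in the parameter of the value function and of the cost, respectively. Suppose that the inner step size is below the usual descent limit, that each inner step contracts the inner optimality gap by a factor $\eta^2<1$, and that every critical point is optimal. With $q=\eta^\kappa$, we prove input-to-state stability with respect to gradient errors in both loops whenever $\nu[(1-q)L+2qL_p]<2(1+q)$. For $L>0$ this condition is sharp for every $\kappa$: if it fails, the scheme cycles on a linear-quadratic problem with the same constants. We also determine the exact worst-case $\ell_2$-gain from outer gradient errors to parameter increments. The inner problem need not be strongly convex.

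*Keywords:* Bilevel optimization, input-to-state stability, proximal gradient descent, dissipativity, time-distributed optimization.

## 1. Introduction

In control-aware design, the parameters of a plant are chosen to minimize the optimal value of a control problem that depends on them. An exact gradient of this value function requires solving the control problem. It is cheaper to run a fixed number $\kappa$ of inner iterations from the previous control sequence and to differentiate the cost at the result. The question is how large $\kappa$ must be.

Cunis and Kolmanovsky (2022) studied this question for input-constrained linear-quadratic problems with a positive definite input weight. They took proximal gradient steps in both loops, with outer step size $\nu\le1/L$, where $L$ is a Lipschitz constant of the gradient of the value function. Under a hypothesis that excludes suboptimal critical points, their main result states that the optimal set is asymptotically stable for all $\kappa$ beyond an unspecified integer $K$.

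Two lines of work provide explicit sufficient conditions. The first treats the scheme as block descent, as in proximal alternating linearized minimization (Bolte et al., 2014). For convex penalties this gives $\nu L_p<2$, where $L_p$ bounds the curvature of the cost in the parameter at a *frozen* control. That condition gains nothing from additional inner iterations, although $L_p$ can be far larger than $L$ (Aravkin et al., 2016). The second line tracks the distance to the inner solution and closes the loop by summation or a small-gain theorem (Dizon and Valkonen, 2024; Li et al., 2024; Suonperä and Valkonen, 2026; Zhou et al., 2026). It covers more general outer objectives than ours, but its admissible outer step tends to zero as the inner contraction factor tends to one.

We determine the exact worst-case condition for every $\kappa$. Let one inner step contract the inner optimality gap by $\eta^2$, and put $q=\eta^\kappa$. The condition is

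$$
\nu\Big(L+\frac{2q}{1+q}\,(L_p-L)\Big)<2. \tag{1}
$$

For smooth costs, convex penalties with compact domains, and an inner step below the usual descent limit, we prove the following.

- Under (1), the scheme is input-to-state stable (ISS) with respect to errors in both loops if and only if every critical point is optimal (Theorem 4). Uniqueness of the inner solution is not required.
- For $L>0$ and $\eta<1$, neither (1) nor the accompanying $\ell_2$-gain can be improved in terms of these constants (Theorem 6).
- For linear-quadratic problems with prescribed curvature bounds, and for a range of step sizes containing that of Cunis and Kolmanovsky, the least $K$ valid for the whole class has a closed form (Corollary 7).
- Singular input weights are admissible if the parameter enters additively and the constraints are polytopes (Proposition 9). For general singular weights, no finite $K$ need exist (Proposition 8).

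When a bound on the coupling between the loops is also known, Proposition 5 gives a sufficient condition that improves on both earlier types of condition.

Our Lyapunov function is the outer objective plus a multiple of the inner gap. Functions of this form were used for minimax problems by Yang et al. (2020) and for bilevel problems by, among others, Ying et al. (2026). The exact contraction of the gap under strong convexity is due to Taylor et al. (2018). Combining sufficient decrease with a subgradient bound follows Bolte et al. (2014), and the passage to ISS by comparison functions follows Sontag (2022); see also Cui et al. (2025). The new ingredient is Lemma 3, which estimates the changes of the value function and of the gap together and leads to the sharp constant.

*Notation.* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\delta\|_\infty=\sup_\ell|\delta^\ell|$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ of comparison functions have their usual meaning. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and the algorithm parameters, but not on the state, the errors, or the iteration index.

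## 2. Preliminaries

Let $f$ be proper, convex and lower semicontinuous, and let $\tau>0$. The map
$$\operatorname{prox}_{\tau f}(x)=\operatorname*{arg\,min}_y\ \tau f(y)+\tfrac12|y-x|^2$$
is nonexpansive (Rockafellar, 1976). If $x_+=\operatorname{prox}_{\tau f}(x-\tau v)$, the optimality condition and the subgradient inequality give

$$
\tau^{-1}(x-x_+)-v\in\partial f(x_+), \tag{2a}
$$
$$
f(x_+)\le f(x)-\langle v,x_+-x\rangle-\tau^{-1}|x_+-x|^2. \tag{2b}
$$

A function $f$ has *upper curvature* $M$ on a convex set if $f-\frac M2|\cdot|^2$ is concave there. An $M$-Lipschitz gradient is sufficient for this. For differentiable $f$, upper curvature $M$ implies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac M2|y-x|^2$$
for all $x,y$ in the set.

### 2.1 Problem Statement

Throughout, $J:\mathbb R^n\times\mathbb R^l\to\mathbb R$ has a locally Lipschitz gradient. The penalties $U$ and $P$ are proper, convex and lower semicontinuous, with compact domains $\mathcal U\subset\mathbb R^n$ and $\mathcal P\subset\mathbb R^l$. The value function and the inner gap are
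$$
\bar J(p)=\min_u\ J(u,p)+U(u),\qquad G(u,p)=J(u,p)+U(u)-\bar J(p)\ge0 .
$$

**Problem.** Find the minimizers of $\bar J+P$.

We call the problem *linear-quadratic* if $u=(v_0,\dots,v_{N-1})$ and

$$
\begin{aligned}
x_{k+1}&=A(p)x_k+B(p)v_k+e(p),\\
J(u,p)&=\tfrac12x_N^\top S(p)x_N+\tfrac12\sum_{k=0}^{N-1}\big(x_k^\top Q(p)x_k+v_k^\top R(p)v_k\big),
\end{aligned} \tag{3}
$$

with fixed $x_0$, smooth coefficients and positive semidefinite weights. Cunis and Kolmanovsky (2022) treat (3) with $R(p)\succ0$.

Fix $\mu,\nu>0$ and an integer $\kappa\ge1$. Starting from $(u^0,p^0)\in\mathcal Z=\mathcal U\times\mathcal P$, the scheme sets $u_0^\ell=u^\ell$ and computes

$$
u^\ell_{k+1}=\operatorname{prox}_{\mu U}\big[u_k^\ell-\mu(\nabla_uJ(u_k^\ell,p^\ell)+w_k^\ell)\big],\qquad 0\le k<\kappa, \tag{4a}
$$
$$
u^{\ell+1}=u^\ell_\kappa,\qquad p^{\ell+1}=\operatorname{prox}_{\nu P}\big[p^\ell-\nu(\nabla_pJ(u^{\ell+1},p^\ell)+d^\ell)\big]. \tag{4b}
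$$

The state is $z^\ell=(u^\ell,p^\ell)\in\mathcal Z$. The input $\delta^\ell=(d^\ell,w^\ell)$, with $w^\ell=(w_0^\ell,\dots,w^\ell_{\kappa-1})$, collects the gradient errors. For $\delta\equiv0$ this is the scheme of Cunis and Kolmanovsky, with the penalties scaled by the step sizes in the standard way. The scaling has no effect on indicator functions.

### 2.2 Critical Points

Let $F(z)=J(u,p)+U(u)+P(p)$. Its minimum $j^\star$ is also the minimum of $\bar J+P$. Its set of minimizers $\Omega$ is compact and consists of the pairs of an optimal parameter and a corresponding optimal control. Define
$$
\partial F(z)=\nabla J(z)+\partial U(u)\times\partial P(p),\qquad \sigma(z)=\operatorname{dist}(0,\partial F(z))\in[0,\infty].
$$
The graph of $\partial F$ is closed. A point is *critical* if $0\in\partial F(z)$. Every point of $\Omega$ is critical, and each error-free substep of (4) leaves critical points fixed.

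Let $\lambda$ be a Lipschitz constant of $\nabla J$ on $\mathcal Z$. Since $U$ and $P$ are convex,

$$
F(z)-F(z')\le|s|\,|z-z'|+\tfrac\lambda2|z-z'|^2 \tag{5}
$$

for $z,z'\in\mathcal Z$ and $s\in\partial F(z)$. If $z$ and $z'$ have the same parameter $p$, then (5) also holds for $s\in\nabla_uJ(u,p)+\partial U(u)$.

### 2.3 Input-to-State Stability

Let $\omega(z)=\operatorname{dist}(z,\Omega)$.

**Definition.** The scheme (4) is *input-to-state stable* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$
\omega(z^\ell)\le\max\{\beta(\omega(z^0),\ell),\ \gamma(\|\delta\|_\infty)\}
$$
for all $z^0\in\mathcal Z$, all bounded inputs and all $\ell\ge0$.

For $\delta\equiv0$, this gives global asymptotic stability of $\Omega$ on $\mathcal Z$.

## 3. Stability Analysis

We derive one inequality for each loop and then combine them. Both are expressed in terms of the gap $G$.

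**Assumption 1.** There are $0\le L\le L_p$ and $0\le M<2/\mu$ such that, for all $(u,p)\in\mathcal Z$:

- $\bar J$ has upper curvature $L$ on $\mathcal P$;
- $J(u,\cdot)$ has upper curvature $L_p$ on $\mathcal P$;
- $J(\cdot,p)$ has upper curvature $M$ on $\mathcal U$.

Requiring $L\le L_p$ loses nothing, because an infimum of concave functions is concave. Put $D=L_p-L$ and, for $t\in[0,1]$,
$$
\mathcal L(t)=L+\frac{2tD}{1+t},\qquad V_t(z)=\bar J(p)+P(p)-j^\star+t\,G(u,p).
$$
Both $\bar J+P-j^\star$ and $G$ are nonnegative, and their sum is $F-j^\star$. Hence

$$
t\,(F-j^\star)\le V_t\le F-j^\star\quad\text{on }\mathcal Z. \tag{6}
$$

### 3.1 Inner Gradient Descent

Let $T_p(u)=\operatorname{prox}_{\mu U}[u-\mu\nabla_uJ(u,p)]$ be the error-free inner step.

**Assumption 2.** The number $\eta\in[0,1]$ satisfies $G(T_p(u),p)\le\eta^2G(u,p)$ on $\mathcal Z$.

We write $q=\eta^\kappa$. Under Assumption 1 the choice $\eta=1$ is always valid, by (7) below. The following result covers linear-quadratic problems with $R\succ0$.

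**Lemma 1** (Taylor et al., 2018, Theorem 3.3). *Suppose that, for every $p\in\mathcal P$, the function $J(\cdot,p)$ is $m$-strongly convex with an $M$-Lipschitz gradient on $\mathbb R^n$, where $m>0$ and $\mu M<2$. Then Assumption 2 holds with $\eta=\max\{|1-\mu m|,|1-\mu M|\}<1$.*

By giving up an arbitrarily small part of the contraction, we can absorb the errors and retain control of the increments.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $t\in(q,1)$ or $t=1$. There are $c,C>0$ such that every run $u_0,\dots,u_\kappa$ of (4a) with $(u_0,p)\in\mathcal Z$ satisfies*
$$
G(u_\kappa,p)+c\sum_{k=0}^{\kappa-1}|u_{k+1}-u_k|^2\le t^2G(u_0,p)+C|w|^2 .
$$

*Proof.* We omit the argument $p$ and put $b=1/\mu-M/2>0$. By (2b) and the curvature bound in $u$,

$$
G(u_{k+1})\le G(u_k)-b|u_{k+1}-u_k|^2-\langle w_k,u_{k+1}-u_k\rangle. \tag{7}
$$

Young's inequality and summation give

$$
G(u_\kappa)+\frac b2\sum_{k=0}^{\kappa-1}|u_{k+1}-u_k|^2\le G(u_0)+\frac{|w|^2}{2b}. \tag{8}
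$$

This proves the claim for $t=1$.

Now let $q<t<1$, and put $\hat u=T_p(u_k)$. Nonexpansiveness gives $|u_{k+1}-\hat u|\le\mu|w_k|$. The error-free version of (7) gives $b|\hat u-u_k|^2\le G(u_k)$. By (2a), some $s\in\nabla_uJ(u_{k+1})+\partial U(u_{k+1})$ therefore satisfies
$$
|s|\le(\mu^{-1}+\lambda)|u_{k+1}-u_k|+|w_k|\le C\big(\sqrt{G(u_k)}+|w_k|\big).
$$
Apply (5) to $u_{k+1}$ and $\hat u$, and then use Assumption 2 and Young's inequality. For every $\varepsilon>0$ we obtain
$$
\begin{aligned}
G(u_{k+1})&\le G(\hat u)+\mu|s||w_k|+\tfrac12\lambda\mu^2|w_k|^2\\
&\le(\eta^2+\varepsilon)G(u_k)+C_\varepsilon|w_k|^2 .
\end{aligned}
$$
Choose $\varepsilon$ such that $\rho=(\eta^2+\varepsilon)^\kappa<t^2$. Then

$$
G(u_\kappa)\le\rho\,G(u_0)+C|w|^2. \tag{9}
$$

With $\theta=(t^2-\rho)/(1-\rho)\in(0,1)$, the claim is $\theta$ times (8) plus $1-\theta$ times (9). ∎

### 3.2 Outer Gradient Descent

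An inexact control has two effects: it biases the outer gradient, and it determines the gap from which the next inner loop starts. These effects cannot both be extreme along the same step. The next lemma quantifies this.

**Lemma 3.** *Let Assumption 1 hold. For $u\in\mathcal U$, $p,p'\in\mathcal P$, $\Delta=p'-p$ and $t\in(0,1]$,*

$$
\bar J(p')+t\,G(u,p')\le\bar J(p)+\frac{G(u,p)}t+\langle\nabla_pJ(u,p),\Delta\rangle+\frac{\mathcal L(t)}2|\Delta|^2. \tag{10}
$$

*Proof.* For $s\in[0,1]$ define $g(s)=G(u,p+s\Delta)\ge0$ and
$$
\psi(s)=\bar J(p+s\Delta)-\bar J(p)-s\langle\nabla_pJ(u,p),\Delta\rangle-\tfrac L2s^2|\Delta|^2 .
$$
The function $\psi$ is concave and $\psi(0)=0$, so $\psi(s)\ge s\psi(1)$. Since $\bar J+G(u,\cdot)=J(u,\cdot)+U(u)$, the curvature bound on $J(u,\cdot)$ gives $\psi(s)+g(s)\le g(0)+\frac D2s^2|\Delta|^2$. Hence

$$
s\,\psi(1)+g(s)\le g(0)+\tfrac D2s^2|\Delta|^2,\qquad s\in[0,1]. \tag{11}
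$$

Use (11) at $s=1$ and at $s=\tau:=t/(1+t)$, dropping $g(\tau)\ge0$ in the latter:
$$
\psi(1)+g(1)\le g(0)+\tfrac D2|\Delta|^2,\qquad \psi(1)\le\frac{g(0)}\tau+\frac{D\tau}2|\Delta|^2 .
$$
Add these inequalities with weights $t$ and $1-t$. Because
$$
t+\frac{1-t}\tau=\frac1t,\qquad t+(1-t)\tau=\frac{2t}{1+t},
$$
the result is $\psi(1)+t\,g(1)\le g(0)/t+\frac{tD}{1+t}|\Delta|^2$. This is (10). ∎

### 3.3 The Interconnection

Define the stability margin
$$
a=\frac1\nu-\frac{\mathcal L(q)}2 .
$$
Condition (1) is equivalent to $a>0$.

**Assumption 3.** Every critical point belongs to $\Omega$.

This holds if $F$ is convex. For (3) with $R\succ0$, it says that the proximal gradient residual of $\bar J+P$ vanishes only at minimizers. It is therefore part of the hypotheses of Cunis and Kolmanovsky (2022).

**Theorem 4.** *Let Assumptions 1 and 2 and condition (1) hold.*

1. *If $w\equiv0$, every solution satisfies, for all $T\ge1$,*
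$$
\sum_{\ell<T}|p^{\ell+1}-p^\ell|^2\le\frac1{a^2}\sum_{\ell<T}|d^\ell|^2+\frac2aV_q(z^0). \tag{12}
$$
2. *If $\sum_\ell|\delta^\ell|^2<\infty$, then $\sum_{\ell\ge1}\sigma(z^\ell)^2<\infty$ and every accumulation point of $\{z^\ell\}$ is critical.*
3. *The scheme (4) is ISS if and only if Assumption 3 holds.*

*Proof.* Consider one iteration from $z=(u,p)$ to $z_+=(u_+,p_+)$, with inner iterates $u_0,\dots,u_\kappa$ and $\Delta=p_+-p$. Add (2b) for $P$ to Lemma 3 applied at $u_+$. For $t\in(0,1]$ this gives

$$
V_t(z_+)\le V_t(z)+\frac{G(u_+,p)-t^2G(u,p)}t-\Big(\frac1\nu-\frac{\mathcal L(t)}2\Big)|\Delta|^2-\langle d,\Delta\rangle. \tag{13}
$$

*Part 1.* If $w=0$, then $G(u_+,p)\le q^2G(u,p)$. Take $t=q$ in (13), or let $t\downarrow0$ if $q=0$. Then
$$
V_q(z_+)-V_q(z)\le-a|\Delta|^2-\langle d,\Delta\rangle\le-\frac a2|\Delta|^2+\frac{|d|^2}{2a}.
$$
Summing and using $V_q\ge0$ proves (12).

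*Part 2.* If $q<1$, continuity of $\mathcal L$ provides $t\in(q,1)$ with $\nu\mathcal L(t)<2$. If $q=1$, take $t=1$. Write $V=V_t$ and
$$r^2=|\Delta|^2+\sum_{k=0}^{\kappa-1}|u_{k+1}-u_k|^2.$$
Lemma 2, (13) and Young's inequality yield $V(z_+)\le V(z)-cr^2+C|\delta|^2$.

By (2a), the set $\partial F(z_+)$ contains the vector with components
$$
\begin{aligned}
&\mu^{-1}(u_{\kappa-1}-u_\kappa)-w_{\kappa-1}+\nabla_uJ(u_\kappa,p_+)-\nabla_uJ(u_{\kappa-1},p),\\
&-\nu^{-1}\Delta-d+\nabla_pJ(u_\kappa,p_+)-\nabla_pJ(u_\kappa,p).
\end{aligned}
$$
Consequently

$$
\sigma(z_+)\le C(r+|\delta|), \tag{14}
$$

and therefore

$$
V(z_+)+c\,\sigma(z_+)^2\le V(z)+C|\delta|^2. \tag{15}
$$

Summation proves the first claim. The second follows because the graph of $\partial F$ is closed.

*Part 3.* A critical point outside $\Omega$ is a constant error-free solution, which rules out ISS. Conversely, let Assumption 3 hold. We first show that there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with

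$$
\alpha_1(\omega(z))\le V(z),\qquad\alpha_2(V(z))\le\sigma(z)^2,\qquad z\in\mathcal Z. \tag{16}
$$

Both bounds follow from Lemma 10 in the appendix, whose hypotheses we now check.

For the first bound, let $s>0$. The set $\{z\in\mathcal Z:\omega(z)\ge s\}$ is compact, disjoint from $\Omega$, and empty for large $s$. By (6) and lower semicontinuity of $F$, the infimum of $V$ over this set is positive.

For the second, suppose that $\sigma(z_i)\to0$ while $V(z_i)\ge s>0$. A subsequence converges to a critical point $z'$, and $z'\in\Omega$ by Assumption 3. Then (5) and (6) force $V(z_i)\to0$ along this subsequence, a contradiction. Moreover, (5) and (6) give $V\le C(1+\sigma)$ on the bounded set $\mathcal Z$. Thus the infimum of $\sigma^2$ over $\{V\ge s\}$ is positive and tends to infinity with $s$. This proves (16).

By (15) and (16), there is $\alpha\in\mathcal K_\infty$ with
$$V(z_+)+\alpha(V(z_+))\le V(z)+C|\delta|^2.$$
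Put $h=(\operatorname{id}+\alpha/2)^{-1}$ and $\chi(s)=\alpha^{-1}(2Cs^2)$. Distinguishing whether or not $2C|\delta|^2\le\alpha(V(z_+))$ gives

$$
V(z_+)\le\max\{h(V(z)),\chi(|\delta|)\}. \tag{17}
$$

The penalties may be discontinuous on their domains, so $V(z^0)$ need not be small when $\omega(z^0)$ is. We therefore estimate $V(z^1)$. Let $z^\star\in\Omega$ be nearest to $z^0$. Each substep of (4) is Lipschitz in the state and the error, and fixes $z^\star$ when the error is zero. In the first iteration we thus have
$$|z^1-z^\star|+r\le C(\omega(z^0)+|\delta^0|).$$
Combining this with (5), (6) and (14) gives

$$
V(z^1)\le C\max\{\omega(z^0)^2,|\delta^0|^2\}. \tag{18}
$$

The function $h$ belongs to $\mathcal K_\infty$ and satisfies $h(s)<s$ for $s>0$. Its iterates $h^j(s)$ therefore decrease to zero. For $\ell\ge1$, inequalities (16)–(18) yield
$$
\alpha_1(\omega(z^\ell))\le\max\big\{h^{\ell-1}(C\omega(z^0)^2),\ C\|\delta\|_\infty^2,\ \chi(\|\delta\|_\infty)\big\}.
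$$
Take $\gamma(s)=\alpha_1^{-1}(\max\{Cs^2,\chi(s)\})$. Set $\beta(s,\ell)=\alpha_1^{-1}(h^{\ell-1}(Cs^2))$ for integers $\ell\ge1$ and $\beta(s,0)=s+\beta(s,1)$, and interpolate linearly in $\ell$. This proves ISS. ∎

If $\eta<1$ and $\nu L<2$, then (1) holds for all large $\kappa$. With Lemma 1, the case $\delta\equiv0$ of Theorem 4 therefore contains the main result of Cunis and Kolmanovsky (2022), including $|p^{\ell+1}-p^\ell|\to0$.

### 3.4 Weak Coupling

Condition (1) involves no bound on mixed derivatives. If such a bound is available, it can be used as well.

**Proposition 5.** *Let Assumptions 1 and 2 hold with $D>0$. Suppose that, for some $\Gamma>0$ and every $u\in\mathcal U$, the function $\sqrt{2G(u,\cdot)}$ is $\sqrt\Gamma$-Lipschitz on $\mathcal P$. Then Lemma 3 holds with $\mathcal L$ replaced by*
$$
\mathcal L_\Gamma(t)=L+\frac{2tD\Gamma}{2t\Gamma+(1-t)D}.
$$
*The conclusions of Theorem 4 hold whenever $\nu\mathcal L_\Gamma(q)<2$, with $a=1/\nu-\mathcal L_\Gamma(q)/2$.*

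*Proof.* Since $\mathcal L_\Gamma(1)=\mathcal L(1)$, let $0<t<1$. We use the notation of the proof of Lemma 3. The function $y=\sqrt{2g}$ is Lipschitz with constant $\sqrt\Gamma|\Delta|$. Dividing (11) by $s$ and letting $s\downarrow0$ gives $\psi(1)\le\sqrt\Gamma|\Delta|\,y(0)$. Also, $y(1)\le y(s)+(1-s)\sqrt\Gamma|\Delta|$.

Put $E=2t\Gamma/(1-t)$. Young's inequality turns these two bounds into
$$
\begin{aligned}
(1-s)\psi(1)&\le\frac{1-t}t\,g(0)+\frac E4(1-s)^2|\Delta|^2,\\
t\,g(1)&\le g(s)+\frac E4(1-s)^2|\Delta|^2 .
\end{aligned}
$$
Adding both to (11) yields
$$
\psi(1)+t\,g(1)\le\frac{g(0)}t+\tfrac12\big(Ds^2+E(1-s)^2\big)|\Delta|^2 .
$$
For $s=E/(D+E)$, the bracket equals $DE/(D+E)=\mathcal L_\Gamma(t)-L$. This proves the modified (10). The proof of Theorem 4 uses $\mathcal L$ only through (10) and continuity on $[0,1]$. ∎

*Remark.* Suppose that the hypotheses of Lemma 1 hold and that $\nabla_pJ$ is $L_{pu}$-Lipschitz in $u$. Let $\bar u(p)$ be the inner minimizer. The envelope formula $\nabla\bar J(p)=\nabla_pJ(\bar u(p),p)$ gives
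$$|\nabla_pG|^2\le L_{pu}^2|u-\bar u(p)|^2\le 2(L_{pu}^2/m)\,G,$$
so $\Gamma=L_{pu}^2/m$ is admissible.

With these constants, the tracking argument bounds the $\ell_2$-gain from parameter increments to gradient bias by $q\Gamma/(1-q)$. It thus requires $\nu(L+E)<2$ with $E=2q\Gamma/(1-q)$. Block descent requires $\nu(L+D)<2$. For $0<q<1$ and $D,\Gamma>0$, Proposition 5 requires only
$$
\nu\big(L+(D^{-1}+E^{-1})^{-1}\big)<2,
$$
which is strictly less restrictive than either. It improves on (1) when $\Gamma<D$. We do not claim that it is sharp in that regime.

## 4. Sharpness

A single family of problems attains both the threshold and the gain in Theorem 4, for every $\kappa$.

**Theorem 6.** *Let $0<L\le L_p$, $\eta\in[0,1)$, $\mu,\nu>0$ and $\kappa\ge1$, and put $m=(1-\eta)/\mu$. There is a linear-quadratic problem with scalar $u$ and $p$, with $R>0$ and $\nabla_u^2J=m$, that satisfies Assumptions 1–3 with these constants and $M=m$, and has the following properties.*

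1. *If (1) fails, the error-free scheme has a solution of period two outside $\Omega$, and $\Omega$ is not locally asymptotically stable.*
2. *If (1) holds, there is a solution with $w\equiv0$ and $|p^{\ell+1}-p^\ell|=|d^\ell|/a=2$ for all $\ell$. Hence the gain $1/a$ in (12) cannot be reduced.*

*Proof.* Put $\zeta=\sqrt{D/m}$ and
$$
J(u,p)=\frac m2(u-\zeta p)^2+\frac L2p^2 .
$$
Let $P$ and $U$ be the indicators of $[-1,1]$ and $[-\zeta-1,\zeta+1]$. The Hessian of $J$ is positive definite. Thus $J$ has the form (3) with $N=1$, $x_0=0$, $x_1=(u,p)^\top$, a small $R>0$, and $S=\nabla^2J-\operatorname{diag}(R,0)$.

We have $\bar J(p)=\frac L2p^2$ on $\mathcal P$, $\nabla_p^2J=L_p$, $\mu m\le1$ and $\Omega=\{0\}$. The inner step is $T_p(u)=\eta u+(1-\eta)\zeta p$, since this convex combination lies in $\mathcal U$. It multiplies $G=\frac m2(u-\zeta p)^2$ by $\eta^2$. As $F$ is convex, all three assumptions hold.

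For $w=0$, the scheme reads
$$
u_+=qu+(1-q)\zeta p,\qquad p_+=\operatorname{proj}_{[-1,1]}\big[p-\nu(L_pp-m\zeta u_++d)\big].
$$
Let $\tau=(1-q)/(1+q)$, and suppose that $p=\pm1$ and $u=-\tau\zeta p$. Then $u_+=\tau\zeta p$ and
$$
L_pp-m\zeta u_+=(L_p-\tau D)p=\mathcal L(q)\,p .
$$
Choose $d=2\max\{a,0\}\,p$. The argument of the projection is then $(-1+2\nu\min\{a,0\})p$. Hence $p_+=-p$ and $u_+=-\tau\zeta p_+$, so the pattern repeats. For $a>0$ this proves part 2. For $a\le0$ it gives an error-free solution of period two.

Near the origin, the error-free scheme is linear with matrix
$$
\Phi=\begin{pmatrix}q&(1-q)\zeta\\ \nu qm\zeta&1-\nu L-\nu qD\end{pmatrix}.
$$
Its characteristic polynomial at $-1$ equals
$$\det(I+\Phi)=(1+q)(2-\nu L)-2\nu qD=2\nu(1+q)a.$$
If $a\le0$, then $\Phi$ has a real eigenvalue at or below $-1$, which excludes local asymptotic stability. ∎

**Corollary 7.** *Fix $0<m<M$, $0<L\le L_p$, $0<\mu\le2/(m+M)$ and $0<\nu<2/L$. Consider all linear-quadratic problems with $R\succ0$ and $mI\preceq\nabla_u^2J\preceq MI$ for $p\in\mathcal P$ that satisfy Assumptions 1 and 3. The scheme is ISS for every such problem if and only if $\kappa\ge K$, where*
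$$
K=\begin{cases}1,&\nu L_p\le2,\\[1ex]
1+\left\lfloor\dfrac{\log\big((2\nu L_p-\nu L-2)/(2-\nu L)\big)}{-\log(1-\mu m)}\right\rfloor,&\nu L_p>2.\end{cases}
$$
*The same equivalence holds for asymptotic stability of the error-free scheme.*

*Proof.* Lemma 1 gives $\eta=1-\mu m\in(0,1)$, and the problem of Theorem 6 belongs to the class. By Theorems 4 and 6, either stability property holds throughout the class exactly when (1) does. Condition (1) rearranges to
$$
\eta^\kappa(2\nu L_p-\nu L-2)<2-\nu L .
$$
If $\nu L_p\le2$, the bracket is at most $2-\nu L$, so every $\kappa\ge1$ works. Otherwise, taking logarithms gives the stated value. ∎

For example, let $\nu=1/L$ and $\mu=1/M$. One inner iteration suffices when $L_p\le2L$. When $L_p>2L$, the exact requirement is
$$
\kappa>\frac{\log(2L_p/L-3)}{-\log(1-m/M)} .
$$

For $\eta=1$, condition (1) reduces to $\nu L_p<2$, whatever the value of $\kappa$. The next result shows that convexity of the inner problem alone does not let longer inner loops raise this limit.

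**Proposition 8.** *Let $0<L<L_p$, $\mu D<2$ and $\nu L_p>2$. There is a linear-quadratic problem satisfying Assumptions 1 and 3, with $R(p)>0$ except at one parameter value, for which $\Omega$ is Lyapunov unstable under the error-free scheme for every $\kappa\ge1$.*

*Proof.* Take $J(u,p)=\frac12(L+Du^2)p^2$, and let both penalties be the indicator of $[-1,1]$. This is (3) with $N=1$, $x_0=0$, $x_1=p$, $S=L$ and $R(p)=Dp^2$. We have $\bar J(p)=\frac L2p^2$, and Assumption 1 holds with $M=D$. Every critical point has $p=0$. Hence Assumption 3 holds, $\Omega=[-1,1]\times\{0\}$, and $\omega(z)=|p|$.

Choose $\theta\in(0,1)$ with $\rho=\nu(L+D\theta^2)-1>1$. Given $\kappa$, choose $\varepsilon\in(0,1)$ with
$$\kappa\mu D\varepsilon^2\le(1-\theta)(1-\rho^{-2}).$$
Start from $u^0=1$ and any $p^0\ne0$, and suppose that $|p^\ell|\le\varepsilon$ for all $\ell$. We show by induction that $|p^{\ell+1}|\ge\rho|p^\ell|$.

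If this holds for all earlier indices, then $\sum_{j\le\ell}|p^j|^2\le\varepsilon^2/(1-\rho^{-2})$. An inner step at parameter $p$ moves $u$ by at most $\mu Dp^2$, so $u^{\ell+1}\ge\theta$. The outer projection is inactive because $|p^{\ell+1}|<1$. Therefore
$$
|p^{\ell+1}|=\big(\nu(L+D(u^{\ell+1})^2)-1\big)|p^\ell|\ge\rho|p^\ell|.
$$
This geometric growth contradicts $|p^\ell|\le\varepsilon$. Thus solutions starting arbitrarily close to $\Omega$ leave its $\varepsilon$-neighborhood. ∎

## 5. Special Case

Singular weights do not cause this difficulty when the parameter enters additively and the constraints are polytopes. Consider (3) with
$$x_{k+1}=Ax_k+Bv_k+Ep$$
and constant weights $Q,R,S\succeq0$, where $R=0$ is allowed. Let $U$ and $P$ be indicators of nonempty polytopes. Then

$$
J(u,p)=\tfrac12|H_uu+H_pp+y_0|^2 \tag{19}
$$

for constant $H_u$, $H_p$ and $y_0$. We may take $M=\|H_u\|^2$ and $L_p=\|H_p\|^2$. The optimal control need not be unique.

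**Proposition 9.** *In this setting, let Assumption 1 hold with $M=\|H_u\|^2$. Then Assumption 2 holds with some $\eta<1$, and Assumption 3 holds. Under (1), and in particular for all large $\kappa$ if $\nu L<2$, there are $C>0$ and $\rho\in(0,1)$ such that every solution satisfies*
$$
\omega(z^\ell)\le C\rho^\ell\omega(z^0)+C\|\delta\|_\infty .
$$

*Proof.* We use the error bound of Hoffman (1952): for a matrix $H$ and a nonempty polytope $\mathcal C$, there is $\vartheta>0$ such that
$$
\operatorname{dist}\big(x,\{x'\in\mathcal C:Hx'=y\}\big)\le\vartheta|Hx-y|
$$
for all $x\in\mathcal C$ and $y\in H\mathcal C$.

Let $f(x)=\frac12|Hx+y_1|^2$ have minimum $f^\star$ over $\mathcal C$, and let $y$ be the projection of $-y_1$ onto $H\mathcal C$. The set of minimizers is $X=\{x\in\mathcal C:Hx=y\}$, and $f(x)-f^\star\ge\frac12|Hx-y|^2$ on $\mathcal C$. If $s$ is a subgradient at $x$ of $f$ plus the indicator of $\mathcal C$, convexity gives $f(x)-f^\star\le|s|\operatorname{dist}(x,X)$. Hence

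$$
\operatorname{dist}(x,X)^2\le2\vartheta^2(f(x)-f^\star),\qquad f(x)-f^\star\le2\vartheta^2|s|^2, \tag{20}
$$

with $\vartheta$ independent of $y_1$.

First take $H=H_u$, $\mathcal C=\mathcal U$ and $x=\hat u=T_p(u)$. By (2a), we may use $s=(\mu^{-1}I-H_u^\top H_u)(u-\hat u)$. Since $\mu M<2$, this satisfies $|s|\le|u-\hat u|/\mu$. From (20) and the error-free version of (7),
$$
G(\hat u,p)\le\frac{2\vartheta^2}{\mu^2b}\big(G(u,p)-G(\hat u,p)\big),
$$
where $b=1/\mu-M/2$. Thus Assumption 2 holds with $\eta^2=2\vartheta^2/(2\vartheta^2+\mu^2b)<1$.

Next take $H=(H_u\ \ H_p)$ and $\mathcal C=\mathcal Z$. Then (20) gives $\omega^2\le C(F-j^\star)$ and $F-j^\star\le C\sigma^2$. The latter implies Assumption 3. Under (1), it combines with (6) and (15) to give
$$(1+c)V(z_+)\le V(z)+C|\delta|^2.$$
Iterate from $z^1$, and use (18) and $\omega^2\le CV$. Taking square roots proves the estimate. ∎

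## 6. Conclusion

For problems with compact domains, a contracting inner gap and no suboptimal critical points, (1) is the exact worst-case stability condition in terms of $L>0$, $L_p$ and $\eta$, for every length of the inner loop. The margin in this condition is the reciprocal of the worst-case $\ell_2$-gain from outer errors to parameter increments.

We have not determined the exact threshold for two narrower classes: problems with a prescribed coupling bound $\Gamma<L_p-L$, and linear-quadratic problems with prescribed $m$ and $M$ and an inner step $\mu>2/(m+M)$. Our conditions remain sufficient for both.

## References

Aravkin, A.Y., Drusvyatskiy, D., and van Leeuwen, T. (2016). Efficient quadratic penalization through the partial minimization technique. arXiv:1606.02395.

Bolte, J., Sabach, S., and Teboulle, M. (2014). Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146, 459–494.

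Cui, L., Jiang, Z.P., Sontag, E.D., and Braatz, R.D. (2025). Perturbed gradient descent algorithms are small-disturbance input-to-state stable. arXiv:2507.02131.

Cunis, T. and Kolmanovsky, I. (2022). Input-to-state stability of a bilevel proximal gradient descent algorithm. arXiv:2211.10798.

Dizon, N. and Valkonen, T. (2024). Differential estimates for fast first-order multilevel nonconvex optimisation. arXiv:2412.01481.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 263–265.

Li, J., Pu, S., Chen, J., and Wu, J. (2024). Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659.

Rockafellar, R.T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5), 877–898.

Sontag, E.D. (2022). Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning. *Systems and Control Letters*, 161, 105138.

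Suonperä, E. and Valkonen, T. (2026). Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143.

Taylor, A.B., Hendrickx, J.M., and Glineur, F. (2018). Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *Journal of Optimization Theory and Applications*, 178, 455–476.

Yang, J., Kiyavash, N., and He, N. (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In *Advances in Neural Information Processing Systems*, 33.

Ying, J., Wu, G., and Liao, Y. (2026). Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.

Zhou, Y., Shu, J., Luo, L., Liu, J., Meng, D., Dai, G., and Ye, H. (2026). Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.

## Appendix

The following is a variant of the comparison of size functions in Sontag (2022) that does not require continuity.

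**Lemma 10.** *Let $f:X\to[0,\infty)$ and $g:X\to[0,\infty]$ be functions on a set $X$. Put $\varphi(s)=\inf\{g(x):f(x)\ge s\}$, with $\inf\emptyset=\infty$. If $\varphi(s)>0$ for all $s>0$ and $\varphi(s)\to\infty$ as $s\to\infty$, then $\alpha\circ f\le g$ for some $\alpha\in\mathcal K_\infty$.*

*Proof.* Define
$$
\alpha(s)=\frac1{1+s}\int_0^s\min\{r,\varphi(r)\}\,dr .
$$
The integrand is nondecreasing, unbounded, and positive for $r>0$. Its mean over $[0,s]$, as a function of $s>0$, has the same three properties and is at most $\varphi(s)$. The continuous function $\alpha$ is $s/(1+s)$ times this mean, and $\alpha(0)=0$. Hence $\alpha\in\mathcal K_\infty$ and $\alpha(f(x))\le\varphi(f(x))\le g(x)$. ∎
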